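# Line search with variable sample size: O(ε⁻²) evaluations for analytic and definable objectives when the iterates are bounded

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a mathematical expectation through its sample average approximation of size $N$. Krejić and Krklec proved that a line search with variable sample size converges to stationary points of this approximation when the estimated variance stays away from zero. We modify their method and prove the same conclusion for all continuously differentiable sample averages that are bounded below, with no condition on the variance.

The main result bounds the total cost of the modified method. Suppose that the sample is i.i.d., that the sample functions and their gradients are locally bounded and Lipschitz with square integrable constants, and that the iterates stay in a fixed ball. If the expectation is real analytic, definable in an o-minimal structure, or convex, then with any prescribed probability below one an $\varepsilon$-stationary point is found within $C\varepsilon^{-2}$ evaluations of individual sample functions and gradients. The constant depends on the problem, the ball and the probability, but not on $N$ or $\varepsilon$. The general bound for variance reduced methods is of order $\min\{\varepsilon^{-3},N+\sqrt N\varepsilon^{-2}\}$. If the noise does not vanish at stationary points, no method finds such a point in the ball with $o(\varepsilon^{-2})$ evaluations uniformly in $N$.

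**Key words:** stochastic optimization, line search, sample average approximation, variable sample size, evaluation complexity, near-critical values

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=E(F(x,\xi)), \tag{1}$$

where $\xi$ is a random vector and $F(\cdot,\xi)$ is smooth and possibly nonconvex. Given a sample $\xi_1,\xi_2,\ldots$, the sample average approximation (SAA) of (1) is

$$\min_{x\in\mathbb R^n}\hat f_N(x),\qquad \hat f_N(x)=\frac1N\sum_{i=1}^N F(x,\xi_i). \tag{2}$$

Throughout, $N$ is the maximal sample size. We allow $N=\infty$ and put $\hat f_\infty=f$. A point $x$ is $\varepsilon$-stationary if $\|\nabla\hat f_N(x)\|\le\varepsilon$. Cost is measured in evaluations, one evaluation being the computation of $F(x,\xi_i)$ or $\nabla_xF(x,\xi_i)$ for one $x$ and one $i$.

The relevant earlier work falls into two groups. Methods of the first group let the observed progress determine the sample size. Bastin, Cirillo and Toint [3] compare the decrease of a trust region model with the width of a confidence interval, and raise or lower the sample size accordingly. Krejić and Krklec [12] developed this idea for line search. Their main theorem [12, Theorem 4.1] states that all accumulation points are stationary for (2). It assumes that $F$, $\nabla_xF$ and the iterates are bounded, and that the width of the confidence interval is eventually at least some $\kappa>0$. The saving in cost is shown by experiments only. Nonmonotone rules and unbounded samples are treated in [13] and [14]. Other ways to control the sample size, which do not rely on a variance estimate, include inexact restoration [4] and additional sampling [15].

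The second group aims at bounds on the cost. For smooth nonconvex problems, the variance reduced methods SPIDER [5] and PAGE [17] need

$$O\big(\min\{\varepsilon^{-3},\,N+\sqrt N\,\varepsilon^{-2}\}\big) \tag{3}$$

evaluations. Versions that need no knowledge of the problem constants are given in [9, 19]. These orders are optimal in the worst case [1, 17], but the hard problems change with $\varepsilon$ and their dimension grows. Better bounds are known under additional structure:

- Order $\varepsilon^{-2}$ is attained up to logarithms for convex problems [7].
- Fatkhullin, Etesami, He and Kiyavash [6] obtain order $\varepsilon^{-2}$ or better for the optimality gap under a global gradient domination inequality. That inequality makes every stationary point a global minimizer.
- Masiha et al. [20] need the inequality only locally, but start near a set of local minimizers.
- Multilevel Monte Carlo [8] approximates an expectation on a whole domain at the Monte Carlo rate, provided the integrand has an order of smoothness that grows with $n$.

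For definable functions with exact gradients, Josz [11] proved an $o(1/k)$ rate for the gradient method when the gradient trajectories are bounded.

We strengthen the theorem of [12] in two steps, for a modified method. Example 3.1 shows that the original method must be changed. First, Theorem 4.1 gives the same conclusion without $\kappa$ and without upper bounds on $F$, $\nabla_xF$ or the iterates. Under moment conditions and for bounded iterates it also covers $N=\infty$.

The second step is the main result, Theorem 4.2. For an i.i.d. sample, under local Lipschitz and moment conditions, and for iterates in a fixed ball, the cost is at most

$$C\,\varepsilon^{-2}\min\{\varepsilon^{-1},\sqrt N\}^{a} \tag{4}$$

with any prescribed probability below one. The exponent $a$ depends only on $f$, and the method does not need to know it. One can always take $a=1$, which recovers the order (3). One can take $a=n/r$ if $f\in C^r$ and $r\ge n$. One can take $a=0$ for every real analytic, definable or convex $f$, even if it has saddle points, many local minimizers or degenerate stationary points, and the starting point is arbitrary.

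At the statistical accuracy $\varepsilon=N^{-1/2}$ of the SAA problem, the bound (4) with $a=0$ is $O(N)$, while (3) is $O(N^{3/2})$. Theorem 4.3 shows that the order $\varepsilon^{-2}$ cannot be lowered uniformly in $N$ on any problem whose noise does not vanish at stationary points. Unlike the constant in (3), the constant in (4) depends on $n$ and on the geometry of $f$.

Several ingredients are borrowed. The Armijo step and the idea of moving the sample size in both directions come from [3, 12]. The auxiliary Algorithm 2 is one epoch of normalized SPIDER [5], whose gradient estimator originates in [21]. The treatment of inaccurate iterations follows the analysis of adaptive methods with stochastic oracles, as in [10]. The geometric facts are due to Łojasiewicz [18], Kurdyka [16] and Yomdin [23]. The new element is a sample size rule for which the number of iterations at each sample size is controlled by a covering number of the near-critical values of $f$.

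Section 2 contains the assumptions and Section 3 the algorithm. Convergence and cost are analyzed in Section 4. Section 5 applies the results to two test problems of [12].

## 2 Preliminaries

The method works on levels $j=0,1,2,\ldots$ Let $N_0\le N$ be the initial sample size. Let $J$ be the smallest $j\ge 0$ with $4^jN_0\ge N$, where $J=\infty$ if $N=\infty$. Define

$$M_j=\min\{4^jN_0,N\},\quad \varphi_j=\hat f_{M_j},\quad \tau_j=2^{-j},\quad m_j=2^{\min\{j,J\}},\quad d_j=m_j\tau_j^2 .$$

Level $j$ uses the first $M_j$ sample points. The number $d_j$ is the decrease required at that level. For $j<J$ it is proportional to $M_j^{-1/2}$, like the confidence interval width in [12], but it involves no variance estimate. The definitions give

$$\frac{m_j^2}{4}\le M_j\le N_0m_j^2,\qquad d_j\le\tau_j\le\frac1{m_j},\qquad m_{j+1}\le2m_j,\qquad d_{j+1}\ge\frac{d_j}4. \tag{5}$$

All balls below are closed. Each result states which of the following assumptions it uses.

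**A1** The vectors $\xi_1,\xi_2,\ldots$ are independent copies of $\xi$.

**A2** $F(\cdot,\xi)\in C^1(\mathbb R^n)$ for every $\xi$, and $\hat f_M$ is bounded below for every finite $M\ge N_0$.

**A3** For every ball $X$ there is a function $\Lambda_X$ with $E(\Lambda_X(\xi)^2)<\infty$ such that, for all $x,y\in X$ and all $\xi$,

$$|F(x,\xi)|\le\Lambda_X(\xi),\quad \|\nabla_xF(x,\xi)\|\le\Lambda_X(\xi),\quad \|\nabla_xF(x,\xi)-\nabla_xF(y,\xi)\|\le\Lambda_X(\xi)\|x-y\|.$$

**A4** There is $a\in[0,1]$ with the following property. For every ball $X$ there is a constant $H$ such that, for every $\delta>0$, the set

$$V_X(\delta)=\{f(x):\ x\in X,\ \|\nabla f(x)\|\le\delta\}$$

can be covered by at most $H\max\{1,\delta^{-a}\}$ intervals of length $\delta$.

Under A2 and A3, dominated convergence gives $f\in C^1$ and $\nabla f(x)=E(\nabla_xF(x,\xi))$. Assumption A4 concerns only the expectation, and asks for no additional smoothness of the sample functions.

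The sampling error on a ball $X$ is measured by

$$D_X(M)=\max_{x\in X}\big(|\hat f_M(x)-f(x)|+\|\nabla\hat f_M(x)-\nabla f(x)\|\big),\qquad D_X(\infty)=0 .$$

The next two lemmas collect known facts.

**Lemma 2.1.** *If A1–A3 hold, then for every ball $X$ there is a constant $C_X$ such that $E(D_X(M))\le C_XM^{-1/2}$ for all $M$.*

**Proof.** Consider the class $\{F(x,\cdot):x\in X\}$ and the $n$ classes of partial derivatives $\{\partial_iF(x,\cdot):x\in X\}$. Each has envelope $\Lambda_X$ and is Lipschitz in $x$ with constant $\Lambda_X$. By [22, Example 19.7], each is covered by $O(t^{-n})$ brackets of $L_2$ size $t\|\Lambda_X\|_{L_2}$ for $t\in(0,1]$, so its bracketing entropy integral is finite. By [22, Corollary 19.35], $\sqrt M$ times the expected largest deviation between sample mean and expectation over a class is at most a constant times this integral. Summing over the $n+1$ classes gives the claim. ■

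**Lemma 2.2.** *Let $f\in C^1(\mathbb R^n)$.*

*(i) A4 holds with $a=1$.*

*(ii) If $f\in C^r$ for an integer $r\ge n$, then A4 holds with $a=n/r$.*

*(iii) A4 holds with $a=0$ if for every stationary point $x^*$ there are a neighborhood of $x^*$ and a constant $K$ such that*

$$|f(x)-f(x^*)|\le K\|\nabla f(x)\| \tag{6}$$

*on that neighborhood. This is the case if $f$ is convex, real analytic, or definable in an o-minimal structure (for instance, semialgebraic).*

**Proof.** Part (i) holds because $f(X)$ is a bounded interval.

For (ii), let $R$ be the radius of $X$ and put $R_r=R^r\max_X\|f^{(r)}\|/r!$. Yomdin's quantitative Sard theorem [23, Theorem 9.2] shows that, for a $C^r$ function, $V_X(\delta)$ is covered by at most

$$C(n,r)(1+R)\max\{1,(R_r/\delta)^{n/r}\} \tag{7}$$

intervals of length $\delta$.

For (iii), cover the stationary points in $X$ by finitely many open neighborhoods on which (6) holds, with centers $x_1^*,\ldots,x_q^*$ and a common $K$. On the rest of $X$ we have $\|\nabla f\|\ge\delta_0>0$. For $\delta<\delta_0$ the set $V_X(\delta)$ lies within distance $K\delta$ of the $q$ numbers $f(x_i^*)$. For $\delta\ge\delta_0$ a bounded number of intervals covers $f(X)$. Hence A4 holds with $a=0$.

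It remains to verify (6). For convex $f$ we have $0\le f(x)-f(x^*)\le\|x-x^*\|\,\|\nabla f(x)\|$. For analytic $f$, the Łojasiewicz inequality [18] gives $|f(x)-f(x^*)|^\theta\le K\|\nabla f(x)\|$ near $x^*$ for some $\theta\in(0,1)$, which implies (6).

For definable $f$ we use Kurdyka's inequality [16] in the form given in [2]. There is a continuous concave function $\psi$, differentiable for $t>0$ and with $\psi(0)=0$, such that $\psi'(t)\|\nabla f(x)\|\ge1$ whenever $x$ is near $x^*$ and $t=f(x)-f(x^*)>0$. Since $t\psi'(t)\le\psi(t)$, this gives $t\le\psi(t)\|\nabla f(x)\|$. The same argument for $-f$ completes the proof of (6). ■

## 3 The Algorithm

We first show why the sample size rule of [12] has to be changed.

**Example 3.1.** Let $n=1$ and $F(x,\xi)=1-\cos(x-\xi)$, where $\xi=\pm1$ with equal probabilities. Run Algorithm 1 of [12] with the negative gradient direction, $x_0=3/2$ and $2\le N_0<N<\infty$. With probability at least $2^{-N_0-1}$, the first $N_0$ sample points equal $1$ and a fraction $q>0$ of the whole sample equals $-1$.

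In that event the estimated variance is zero, so the sample size stays at $N_0$ as long as $\hat f_{N_0}'(x_k)\ne0$. The iteration is $x_{k+1}=x_k-\alpha_k\sin(x_k-1)$ with $\alpha_k\in(0,1]$, and hence $x_k\in(1,3/2]$ for all $k$. On $[1,3/2]$ we have $\hat f_N'\ge q\sin(5/2)>0$, so no accumulation point is stationary. Every hypothesis of [12, Theorem 4.1] holds except the one involving $\kappa$.

The modified method follows. It stores one point $w_j$ for each level that has been visited.

**ALGORITHM 1.**

**S0** Input parameters: $N_0\le N$, $x_0\in\mathbb R^n$, $\eta,\beta\in(0,1)$, $c\ge1$.

**S1** Set $k=0$, $j_0=0$, and $w_j=x_0$ for all $j$.

**S2** Set $j=j_k$, $N_k=M_j$ and $g_k=\nabla\varphi_j(x_k)$. Choose a direction $p_k$, and replace it by $-g_k$ unless

$$\|p_k\|^2\le-c\,p_k^Tg_k. \tag{8}$$

**S3** Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\ldots\}$ with

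$$\varphi_j(x_k+\alpha p_k)\le\varphi_j(x_k)+\eta\alpha\,p_k^Tg_k, \tag{9}$$

and set $y_k=x_k+\alpha_kp_k$.

**S4** Apply Algorithm 2 to $y_k$ at level $j$ to obtain $\tilde y_k$ and $z_k$. Let $u_k$ minimize $\varphi_j$ over $\{y_k,\tilde y_k\}$, and set $w_j=u_k$.

**S5** Set $dm_k=\varphi_j(x_k)-\varphi_j(u_k)$.

- If $dm_k\ge d_j$, the iteration is *successful*. Set $j_{k+1}=\max\{j-1,0\}$.
- Otherwise it is *unsuccessful*. Set $j_{k+1}=j+1$.

**S6** Let $x_{k+1}$ minimize $\varphi_{j_{k+1}}$ over $\{u_k,w_{j_{k+1}}\}$.

**S7** Increase $k$ by one and return to S2.

The direction in S2 may be any function of the values computed so far. After S2 it always satisfies (8), so $\|p_k\|\le c\|g_k\|$, and either $p_k=0$ or $p_k^Tg_k<0$. Thus S3 is well defined. A quasi-Newton direction $-H_kg_k$ satisfies (8) whenever $H_k$ is symmetric with eigenvalues in $(0,c]$.

Step S6 replaces the safeguard and the lower sample size bounds of [12]. It ensures that progress made on $\varphi_j$ is not lost while other levels are in use.

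Step S4 continues the search along an approximate steepest descent path. The whole path costs about as much as one gradient of $\varphi_j$.

**ALGORITHM 2.**

**S0** Input parameters: a point $y$ and a level $j$. Set $m=m_j$, $y^0=y$ and $v^0=\nabla\varphi_j(y)$.

**S1** For $t=0,\ldots,m-1$:

1. Set $y^{t+1}=y^t-\tau_jv^t/\|v^t\|$, or $y^{t+1}=y^t$ if $v^t=0$.
2. Draw $i_1,\ldots,i_m$ uniformly from $\{1,\ldots,M_j\}$, independently of each other, of the sample and of the past. Set

$$v^{t+1}=v^t+\frac1m\sum_{s=1}^m\big(\nabla_xF(y^{t+1},\xi_{i_s})-\nabla_xF(y^t,\xi_{i_s})\big).$$

**S2** Return $\tilde y=y^m$ and $z=y^t$, where $t\in\{0,\ldots,m-1\}$ minimizes $\|v^t\|$.

By (5), the path has length at most $1$.

We regard Algorithm 1 as generating an infinite sequence. For a tolerance $\varepsilon$, let $k_\varepsilon$ be the first $k$ such that

$$\|\nabla\varphi_{j_k}(z_k)\|\le\varepsilon\qquad\text{and}\qquad\big(\tau_{j_k}\le\varepsilon\ \text{ or }\ N_k=N\big). \tag{10}$$

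The output is $z_{k_\varepsilon}$. Let $W_\varepsilon$ be the number of evaluations in iterations $0,\ldots,k_\varepsilon$, including all backtracking trials and the tests (10). The iterates do not depend on $\varepsilon$.

## 4 Convergence analysis

### 4.1 Stationarity of accumulation points

The first lemma records the effect of step S6. It holds for every sample and every choice of indices in Algorithm 2.

**Lemma 4.1.** *Suppose that A2 holds, and let $j=j_k$.*

*(a) We have $\varphi_j(u_k)\le\varphi_j(y_k)\le\varphi_j(x_k)\le\varphi_j(x_0)$. If $l>k$ and $j_l=j$, then $\varphi_j(x_l)\le\varphi_j(u_k)$.*

*(b) If iteration $k$ is unsuccessful, then*

$$(\varphi_{j+1}-\varphi_j)(x_{k+1})\le\varphi_{j+1}(x_{k+1})-\varphi_j(u_k)\le(\varphi_{j+1}-\varphi_j)(u_k).$$

*(c) If $k<l$ are both unsuccessful iterations at level $j$, then $\varphi_{j+1}(x_{l+1})\le\varphi_{j+1}(x_{k+1})-d_{j+1}$.*

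**Proof.** (a) By S1 and S6, an iteration at level $j$ starts with $\varphi_j(x_k)\le\varphi_j(w_j)$. It then replaces $w_j$ by $u_k$, where $\varphi_j(u_k)\le\varphi_j(y_k)\le\varphi_j(x_k)$. No other iteration changes $w_j$. So $\varphi_j(w_j)$ never increases, and (a) follows.

(b) The right inequality follows from S6. The left one says that $\varphi_j(u_k)\le\varphi_j(x_{k+1})$. This is clear if $x_{k+1}=u_k$, so let $x_{k+1}=w_{j+1}$. If level $j+1$ has not been used, then $w_{j+1}=x_0$ and (a) applies.

Otherwise $w_{j+1}=u_i$, where $i<k$ is the last iteration at level $j+1$. The level changes by at most one per iteration and $j_k=j$, so $j_{i+1}=j$. By (a) and S6, $\varphi_j(u_k)\le\varphi_j(x_{i+1})\le\varphi_j(u_i)$.

(c) Since $j_{k+1}=j+1$ and $j_l=j$, there is a successful iteration $i$ at level $j+1$ with $k<i<l$. By (a),

$$\varphi_{j+1}(x_{l+1})\le\varphi_{j+1}(u_i)\le\varphi_{j+1}(x_i)-d_{j+1}\le\varphi_{j+1}(x_{k+1})-d_{j+1}.\qquad ■$$

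The next lemma is a quantitative counterpart of [12, Lemma 4.1]. Put $\Delta_j=\varphi_j(x_0)-\inf\varphi_j$.

**Lemma 4.2.** *Suppose that A2 holds. Then level $j$ is used at most $1+\Delta_j/d_j+\Delta_{j+1}/d_{j+1}$ times, and hence $j_k\to\infty$. If $N<\infty$, at most $J+6\sqrt N\max_{j\le J}\Delta_j$ iterations have $N_k<N$.*

**Proof.** By Lemma 4.1(a), there are at most $\Delta_j/d_j$ successful iterations at level $j$. By (a) and (c), there are at most $1+\Delta_{j+1}/d_{j+1}$ unsuccessful ones. For the last claim, sum over $j<J$, using $d_j=2^{-j}$ for $j\le J$ and $2^J\le2\sqrt N$. ■

For the convergence theorem we need the condition on the directions used in [12].

**A5** Along any subsequence on which $p_k^Tg_k\to0$, also $g_k\to0$.

If the proposed directions satisfy A5, they still do so after the replacement in S2.

**Theorem 4.1.** *Suppose that A2 and A5 hold.*

*(i) Let $N<\infty$. For every sample and every choice of indices in Algorithm 2, $N_k=N$ for all large $k$, and every accumulation point of $\{x_k\}$ is stationary for $\hat f_N$.*

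*(ii) Let $N=\infty$, and suppose that A1 and A3 also hold. Almost surely, if $\{x_k\}$ is bounded, then $f(x_k)$ converges and every accumulation point of $\{x_k\}$ is stationary for $f$.*

**Proof.** We first show in both cases that

$$\alpha_kp_k^Tg_k\to0. \tag{11}$$

In case (i), Lemma 4.2 gives $\varphi_{j_k}=\hat f_N$ for all large $k$. For these $k$,

$$\hat f_N(x_{k+1})\le\hat f_N(u_k)\le\hat f_N(x_k)+\eta\alpha_kp_k^Tg_k .$$

Since $\hat f_N$ is bounded below, (11) follows.

In case (ii), Lemma 2.1 shows that almost surely $\sum_jD_X(M_j)<\infty$ for every ball $X$ of integer radius centered at the origin. Fix such a realization with $\{x_k\}$ bounded. Then $\{g_k\}$, $\{p_k\}$ and $\{u_k\}$ are bounded. Choose one of these balls $X$ that contains all $u_k$ and all segments $[x_k,x_k+p_k]$. Write $D_j=D_X(M_j)$ and $\Gamma_j=\sum_{i\ge j}D_i$. We claim that

$$\varphi_{j_l}(x_l)\le\varphi_{j_k}(u_k)+\sum_{j=j_k}^{j_l-1}(D_j+D_{j+1})\qquad\text{if } l>k \text{ and } j_l\ge j_k. \tag{12}$$

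We use induction on $j_l-j_k$. If $j_l=j_k$, this is Lemma 4.1(a). Otherwise put $j=j_k$ and let $i$ be the last iteration before $l$ at level $j$. Then $j_{i+1}=j+1$, and S6 and Lemma 4.1(a) give

$$\varphi_{j+1}(u_{i+1})\le\varphi_{j+1}(x_{i+1})\le\varphi_{j+1}(u_i)\le\varphi_j(u_k)+D_j+D_{j+1}.$$

If $i+1=l$, this is (12). If not, apply the induction hypothesis to the pair $i+1<l$.

Now let $l\to\infty$ in (12) and use (9). We obtain

$$\limsup_{l\to\infty}f(x_l)\le f(x_k)+\eta\alpha_kp_k^Tg_k+4\Gamma_{j_k}\qquad\text{for every }k.$$

Here $\Gamma_{j_k}\to0$ and $p_k^Tg_k\le0$. Taking the lower limit in $k$ shows that $f(x_k)$ converges, and the same inequality then gives (11).

The rest is the usual argument for the Armijo rule. Suppose that $x_k\to x^*$ along a subsequence and that $g^*=\nabla\hat f_N(x^*)\ne0$. In case (i), $\varphi_{j_k}=\hat f_N$ for large $k$. In case (ii), $\nabla\varphi_{j_k}\to\nabla f$ uniformly on $X$. In both cases $g_k\to g^*$ along the subsequence.

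By (8) and A5 we can pass to a further subsequence on which $p_k\to p$ with $p^Tg^*<0$. By (11), $\alpha_k\to0$ on it, so the trial step $\alpha_k/\beta$ is rejected for large $k$. The mean value theorem gives $t_k\in(0,\alpha_k/\beta)$ with

$$p_k^T\nabla\varphi_{j_k}(x_k+t_kp_k)>\eta\,p_k^Tg_k .$$

In the limit $(1-\eta)p^Tg^*\ge0$, a contradiction. ■

### 4.2 The number of evaluations

In this subsection A1–A4 are assumed. Fix a ball $B$ containing $x_0$, a number $\gamma\in(0,1)$ and a tolerance $\varepsilon\in(0,1]$.

By the strong law of large numbers there is a constant $G$ such that, with probability at least $1-\gamma/6$,

$$\sup_{M\ge1}\frac1M\sum_{i=1}^M\Lambda_B(\xi_i)\le G .$$

Let $X$ be the ball obtained by increasing the radius of $B$ by $cG+1$. In the same way there is $L\ge1$ such that, with probability at least $1-\gamma/6$,

$$\sup_{M\ge1}\frac1M\sum_{i=1}^M\Lambda_X(\xi_i)^2\le L^2 .$$

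Let $\Omega_0$ be the event that both bounds hold. It depends only on the sample, and $P(\Omega_0)\ge1-\gamma/3$. None of $G$, $X$, $L$ depends on $N$ or $\varepsilon$. The same will be true of the constants $C_1,C_2,\ldots$ below.

Call iteration $k$ *active* if $x_0,\ldots,x_k\in B$ and (10) failed at all earlier iterations. The active iterations form an initial segment of the run.

On $\Omega_0$, an active iteration has $\|p_k\|\le cG$. Its trial points and its path therefore lie in $X$. So does $x_{k+1}$, which is one of $x_0,u_0,\ldots,u_k$. Moreover, on $\Omega_0$ every $\varphi_j$ satisfies $|\varphi_j|\le L$ on $X$ and has an $L$-Lipschitz gradient there.

Call an iteration at level $j$ *accurate* if its path satisfies $\|v^t-\nabla\varphi_j(y^t)\|\le4L\tau_j$ for $0\le t<m_j$.

**Lemma 4.3.** *On $\Omega_0$, an active iteration $k$ at level $j$ has the following properties.*

*(a) It uses at most $C_1m_j^2$ evaluations.*

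*(b) Given the sample and the run up to step S3 of this iteration, it is inaccurate with probability at most $1/16$.*

*(c) If it is accurate and unsuccessful, then*

$$\|\nabla\varphi_j(z_k)\|\le10L\tau_j,\qquad|\varphi_j(z_k)-\varphi_j(u_k)|\le11Ld_j .$$

**Proof.** (a) By (8) and the Lipschitz property, for $\alpha\in(0,1]$,

$$\varphi_j(x_k+\alpha p_k)\le\varphi_j(x_k)+\alpha(1-cL\alpha/2)\,p_k^Tg_k .$$

So (9) holds once $\alpha\le2(1-\eta)/(cL)$, and the number of trials is bounded by a constant. The updates in Algorithm 2 use $2m_j^2$ evaluations. All other steps use a bounded multiple of $M_j$. The claim follows from (5).

(b) The errors $e^t=v^t-\nabla\varphi_j(y^t)$ form a martingale with $e^0=0$. Each increment is an average of $m_j$ conditionally independent centered vectors, and each of these has second moment at most

$$\frac1{M_j}\sum_{i=1}^{M_j}\Lambda_X(\xi_i)^2\tau_j^2\le L^2\tau_j^2 .$$

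Hence the conditional expectation of $\|e^{m_j}\|^2$ is at most $L^2\tau_j^2$. Doob's maximal inequality for the submartingale $\|e^t\|^2$ gives (b).

(c) The step $y^{t+1}-y^t$ has length at most $\tau_j$, and its inner product with $v^t$ is $-\tau_j\|v^t\|$. Accuracy and the Lipschitz property give

$$\big|\varphi_j(y^{t+1})-\varphi_j(y^t)+\tau_j\|v^t\|\big|\le\tfrac92L\tau_j^2 . \tag{13}$$

The iteration is unsuccessful, so $\varphi_j(y_k)-\varphi_j(\tilde y_k)\le dm_k<d_j$. Summing (13) yields

$$\tau_j\sum_{t<m_j}\|v^t\|\le d_j+\tfrac92Ld_j\le\tfrac{11}2Ld_j . \tag{14}$$

The smallest $\|v^t\|$ is therefore at most $\frac{11}2L\tau_j$. Adding the error $4L\tau_j$ gives the first bound.

Summing (13) up to the index of $z_k$ and using (14) gives $|\varphi_j(z_k)-\varphi_j(y_k)|\le10Ld_j$. Since $0\le\varphi_j(y_k)-\varphi_j(u_k)<d_j$, the second bound follows. ■

The next lemma is the central step. Accurate unsuccessful iterations occur only at function values close to near-critical values of $f$. By Lemma 4.1(c) these function values are separated from each other, so A4 limits their number. Put

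$$Z_j=m_j\big(D_X(M_j)+D_X(M_{j+1})\big).$$

By Lemma 2.1 and (5), $E(Z_j)\le4C_X$.

**Lemma 4.4.** *Let $P_j$ be the number of active iterations at level $j$ that are accurate and unsuccessful, and let $H$ be the constant in A4 for the ball $X$. On $\Omega_0$,*

$$m_j^2P_j\le21H\,(11L+Z_j)\,m_j^a\,4^j . \tag{15}$$

**Proof.** Put $\delta=(11L+Z_j)/m_j$, and let $k$ be one of the iterations counted by $P_j$. By Lemma 4.3(c) and (5),

$$\|\nabla f(z_k)\|\le10L\tau_j+D_X(M_j)\le\delta ,$$

so $f(z_k)\in V_X(\delta)$. By Lemmas 4.1(b) and 4.3(c),

$$\begin{aligned}|\varphi_{j+1}(x_{k+1})-f(z_k)|&\le|\varphi_{j+1}(x_{k+1})-\varphi_j(u_k)|+|\varphi_j(u_k)-\varphi_j(z_k)|+|\varphi_j(z_k)-f(z_k)|\\&\le Z_j/m_j+11Ld_j+D_X(M_j)\le2\delta .\end{aligned}$$

Since $\delta\ge1/m_j$, A4 covers $V_X(\delta)$ by at most $Hm_j^a$ intervals of length $\delta$. The numbers $\varphi_{j+1}(x_{k+1})$ therefore lie in at most $Hm_j^a$ intervals of length $5\delta$. By Lemma 4.1(c), any two of them differ by at least $d_{j+1}\ge d_j/4$. As $\delta\ge d_j$,

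$$P_j\le Hm_j^a\,(1+20\delta/d_j)\le21Hm_j^a\,\delta/d_j .$$

Substituting $d_j=m_j4^{-j}$ gives (15). ■

We can now prove the main result.

**Theorem 4.2.** *Suppose that A1–A4 hold. For every ball $B$ containing $x_0$ and every $\gamma\in(0,1)$ there is a constant $C\ge1$, independent of $N$ and $\varepsilon$, with the following property. For each $N\in\{N_0,N_0+1,\ldots,\infty\}$ and each $\varepsilon\in(0,1]$, with probability at least $1-\gamma$, if $\{x_k\}\subset B$ then*

$$W_\varepsilon\le C\varepsilon^{-2}\min\{\varepsilon^{-1},\sqrt N\}^a\qquad\text{and}\qquad\|\nabla\hat f_N(z_{k_\varepsilon})\|\le C\varepsilon . \tag{16}$$

*If $f$ is real analytic, definable in an o-minimal structure, or convex, then A4 holds with $a=0$ and the first bound reads $W_\varepsilon\le C\varepsilon^{-2}$.*

**Proof.** Fix a sample in $\Omega_0$, and let $\bar E$ denote expectation given the sample. We use three counts:

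- $T_j$ is the number of active iterations at level $j$.
- $I_j$ is the number of inaccurate iterations among them.
- $U_j$ is the number of unsuccessful iterations at level $j$ that are followed by an active iteration.

By Lemma 4.2, each count is bounded by a number that depends only on $j$ and the sample, so the expectations below are finite. Put $U_{-1}=1+2L$ and $m_{-1}=1$. We first show that

$$T_j\le U_{j-1}+U_j\qquad(j\ge0). \tag{17}$$

An iteration at level $j\ge1$ is reached by a move $j-1\to j$ or by a move $j+1\to j$. Exactly $U_{j-1}$ active iterations are reached in the first way. The run starts at level $0$, so each move $j+1\to j$ is preceded by its own move $j\to j+1$. Hence at most $U_j$ active iterations are reached in the second way.

For $j=0$, the first kind is replaced by the initial iteration and by the iterations that follow a success at level $0$. There are at most $2L$ active successes at that level, because $d_0=1$ and $|\varphi_0|\le L$ on $X$. This proves (17).

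Let $\ell$ be the smallest integer with $10L\tau_\ell\le\varepsilon$. Then $\ell\ge1$ and $2^\ell<20L/\varepsilon$. By Lemma 4.3(c), an active, accurate and unsuccessful iteration at a level $j\ge\ell$ satisfies (10), so no active iteration follows it. Therefore

$$U_j\le P_j\mathbf 1_{\{j<\ell\}}+I_j .$$

The level of an iteration, and whether it is active, are determined before its indices are drawn. Summing Lemma 4.3(b) over $k$ gives $\bar E(I_j)\le\bar E(T_j)/16$. Together with (17), this yields

$$\bar E(U_j)\le\tfrac{16}{15}\bar E(P_j)\mathbf 1_{\{j<\ell\}}+\tfrac1{15}\bar E(U_{j-1}).$$

Put $b_j=m_j^2\bar E(U_j)$. Since $m_j^2\le4m_{j-1}^2$,

$$b_j\le\tfrac{16}{15}m_j^2\bar E(P_j)\mathbf 1_{\{j<\ell\}}+\tfrac4{15}b_{j-1}.$$

Summing over $0\le j\le q$, rearranging and letting $q\to\infty$, we get

$$\sum_{j\ge0}b_j\le\tfrac{16}{11}\sum_{j<\ell}m_j^2\bar E(P_j)+\tfrac4{11}(1+2L).$$

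Let $W$ be the cost of all active iterations. By Lemma 4.3(a) and (17),

$$\bar E(W)\le C_1\sum_{j\ge0}(b_j+4b_{j-1})\le C_2\Big(1+\sum_{j<\ell}m_j^2\bar E(P_j)\Big). \tag{18}$$

Now insert (15) and integrate over $\Omega_0$. Using $E(Z_j)\le4C_X$ and $m_\ell\le\min\{2^\ell,2\sqrt N\}$, we obtain

$$E(W\mathbf 1_{\Omega_0})\le C_3\,m_\ell^a\,4^\ell\le C_4\,\varepsilon^{-2}\min\{\varepsilon^{-1},\sqrt N\}^a . \tag{19}$$

If $W<\infty$ and $\{x_k\}\subset B$, then the active iterations end because (10) is met. In that case $W=W_\varepsilon$ and $z_{k_\varepsilon}\in X$.

It remains to bound the gradient at the output. Let $Q$ be the sum of $D_X(M_j)$ over all levels $j\le J$ with $\tau_j\le\varepsilon$. For these levels $M_j^{-1/2}\le2\tau_j$, so Lemma 2.1 gives $E(Q)\le4C_X\varepsilon$.

Let $k=k_\varepsilon$. If $N_k=N$, then $\|\nabla\hat f_N(z_k)\|\le\varepsilon$. Otherwise $j_k<J$ and $\tau_{j_k}\le\varepsilon$, so

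$$\|\nabla\hat f_N(z_k)\|\le\varepsilon+D_X(M_{j_k})+D_X(N)\le\varepsilon+Q .$$

Apply Markov's inequality to $W\mathbf 1_{\Omega_0}$ and to $Q$, each with exceptional probability $\gamma/3$. Since $P(\Omega_0)\ge1-\gamma/3$, this proves (16). The last statement is Lemma 2.2(iii). ■

Applying the theorem with $\varepsilon/C$ in place of $\varepsilon$ shows that the run produces an $\varepsilon$-stationary point within the cost (4), with a larger constant. The condition on the iterates can be replaced by a condition on the problem.

**Corollary 4.1.** *Suppose that A1–A4 hold and that the set*

$$\mathcal L=\bigcup_{N_0\le M<\infty}\{x:\hat f_M(x)\le\hat f_M(x_0)\}$$

*is almost surely bounded. Then for every $\gamma\in(0,1)$ there is $C$, independent of $N$ and $\varepsilon$, such that (16) holds with probability at least $1-\gamma$.*

**Proof.** By Lemma 4.1(a), $\{x_k\}\subset\mathcal L$ for every $N$. Choose $B$ with $P(\mathcal L\subset B)\ge1-\gamma/2$ and apply Theorem 4.2 with $\gamma/2$. ■

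For example, $\mathcal L$ is almost surely bounded if $F(x,\xi)\ge\psi(x)$ for a function $\psi$ that tends to infinity with $\|x\|$, because $\sup_M\hat f_M(x_0)<\infty$ almost surely.

For polynomial sample functions the bound improves further when $\varepsilon<N^{-1/2}$.

**Corollary 4.2.** *Suppose that A1–A3 hold and that all $F(\cdot,\xi)$ are polynomials of degree less than a fixed $r$. Then Theorem 4.2 and Corollary 4.1 hold with the first bound in (16) replaced by*

$$W_\varepsilon\le C\min\{\varepsilon^{-2},\sqrt N\,\varepsilon^{-1}\}.$$

**Proof.** The function $f$ is a polynomial, so $a=0$. For $j<J$, (15) gives $m_j^2P_j\le21H(11L+Z_j)m_j2^j$.

For $j\ge J$ we have $\varphi_j=\varphi_{j+1}=\hat f_N$. Repeat the proof of Lemma 4.4 with $\hat f_N$ in place of $f$ and with $\delta=11L\tau_j$. The sampling errors vanish. By (7) with $R_r=0$, the number of covering intervals depends only on $n$, $r$ and $X$. Hence $P_j\le C_5\tau_j/d_j$, that is, $m_j^2P_j\le C_5m_j2^j$.

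Inserting these bounds in (18) gives $E(W\mathbf 1_{\Omega_0})\le C_6m_\ell2^\ell$ in place of (19). The rest of the proof is unchanged. ■

### 4.3 A lower bound

We now show that the order $\varepsilon^{-2}$ is the best possible uniformly in $N$, for each fixed problem with nonvanishing noise. The argument is the standard one based on the unobserved part of the sample. A method may be randomized, may know $F$ and the distribution of $\xi$, and learns $\xi_i$ when it first makes an evaluation with index $i$.

**Theorem 4.3.** *Suppose that A1–A3 hold. Let $B$ be a ball such that $P(\nabla_xF(x,\xi)\ne0)>0$ at every stationary point $x\in B$ of $f$, and let $\gamma\in(0,1)$. There is $c_0>0$ such that, for all sufficiently small $\varepsilon$ and $N=\lfloor c_0^2\varepsilon^{-2}\rfloor$, every method has probability at most $\gamma$ of returning an $\varepsilon$-stationary point of $\hat f_N$ in $B$ after at most $N/2$ evaluations.*

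**Proof.** The function $s(x)=E\|\nabla_xF(x,\xi)-\nabla f(x)\|^2$ is continuous, and it is positive at the stationary points in $B$. So $s+\|\nabla f\|\ge2\rho$ on $B$ for some $\rho>0$. Put $B'=\{x\in B:\|\nabla f(x)\|\le\rho\}$.

For each $x\in B'$, some coordinate $h_x(\xi)$ of $\nabla_xF(x,\xi)-\nabla f(x)$ has variance at least $\rho/n$. All $h_x$ are dominated by the square integrable function $\Lambda_B+E(\Lambda_B)$. Lindeberg's condition therefore holds along every sequence of points of $B'$. It follows that the distribution function of the standardized sum of $q$ copies of $h_x(\xi)$ converges to the normal one, uniformly in its argument and in $x\in B'$. Consequently, as $q\to\infty$,

$$\sup_{x\in B',\,b\in\mathbb R^n}P\Big(\Big\|b+\sum_{i=1}^q\nabla_xF(x,\xi_i)\Big\|\le c_0\sqrt{2q}\Big)\le2c_0\sqrt{\frac n{\pi\rho}}+o(1). \tag{20}$$

Choose $c_0$ so that the first term on the right equals $\gamma/2$.

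Stop the method before it exceeds $N/2$ evaluations, and let $z$ be its output, chosen arbitrarily if there is none. Reveal further sample points until exactly $q=\lceil N/2\rceil$ remain unseen. Given the revealed points and the randomness of the method, $z$ is fixed and the unseen points are independent copies of $\xi$.

If $z$ is $\varepsilon$-stationary, then $\|N\nabla\hat f_N(z)\|\le c_0\sqrt N\le c_0\sqrt{2q}$. By (20), this happens with $z\in B'$ with probability at most $\gamma/2+o(1)$. If it happens with $z\in B\setminus B'$, then $D_B(N)\ge\rho-\varepsilon$, which has probability $o(1)$ by Lemma 2.1. Neither $o(1)$ term depends on the method. ■

## 5 Application to noisy problems

The first two test problems in [12] are the noisy Aluffi-Pentini and Rosenbrock problems,

$$F(x,\xi)=\tfrac14(x_1\xi)^4-\tfrac12(x_1\xi)^2+\tfrac1{10}x_1\xi+\tfrac12x_2^2$$

and

$$F(x,\xi)=100\big(x_2-(x_1\xi)^2\big)^2+(x_1\xi-1)^2,$$

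where $x=(x_1,x_2)$ and $\xi$ is normal with mean $1$ and positive variance. Neither $F$ nor $\nabla_xF$ is bounded, so [12, Theorem 4.1] does not apply to them. They do satisfy A1–A3, and they are polynomials of degree four in $x$.

Let $\mu_p=M^{-1}\sum_{i\le M}\xi_i^p$. Almost surely, $\mu_1$, $\mu_2$ and $\mu_4$ are bounded uniformly in $M$, and $\mu_2$ and $\mu_4$ are bounded away from zero. For the first problem,

$$\hat f_M(x)=\tfrac14\mu_4x_1^4-\tfrac12\mu_2x_1^2+\tfrac1{10}\mu_1x_1+\tfrac12x_2^2 .$$

For the second, Jensen's inequality gives

$$\hat f_M(x)\ge100(x_2-\mu_2x_1^2)^2+\mu_2x_1^2-2\mu_1x_1+1 .$$

In both cases $\mathcal L$ is almost surely bounded. By Corollary 4.2, from any starting point and with any prescribed probability below one, Algorithm 1 finds an $\varepsilon$-stationary point with $O(\min\{\varepsilon^{-2},\sqrt N\varepsilon^{-1}\})$ evaluations. At $\varepsilon=N^{-1/2}$, the whole run therefore costs as much as a bounded number of evaluations of $\hat f_N$.

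In both problems $\partial F/\partial x_1$ is a polynomial in $\xi$ with a nonzero linear coefficient, whatever $x$ is. Theorem 4.3 thus applies in every ball, and the cost, taken uniformly in $N$, has exact order $\varepsilon^{-2}$.

These statements concern the order of the cost. The constants have not been optimized, and no numerical experiments are reported here. The mixed logit objective of [12] is not of the form (1), so the cost bounds do not cover it.
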